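# Locally Ordinal Potentials in Directed Cournot Networks: Undecidability Arbitrarily Close to Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how far one can extend the class of network games known to have a locally ordinal potential, that is, a function whose partial derivatives have the signs of the marginal payoffs. Bervoets, Bravo and Faure (2016) prove convergence results for payoff-based learning under this hypothesis, and verify it for local aggregate games with symmetric weights. We show that weak interactions suffice as well: if payoffs are strictly concave in own action and best responses have a Lipschitz matrix of spectral radius below one, there is a $C^\infty$ potential. Our main result is that neither condition can be completed to an effective characterization. No algorithm decides whether a linear Cournot game with 4014 firms and nonnegative directed weights has such a potential. This remains true in every entrywise neighborhood of one fixed symmetric network, made of separate duopolies and monopolies. In particular, it remains true under any bound on the spectral radius that exceeds one.

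## 1 Introduction

In this paper we study the reach of a hypothesis used to prove that unsophisticated players learn Nash equilibria. Bervoets, Bravo and Faure (2016), henceforth BBF, consider players who observe only their own payoffs. Their Theorem 4 assumes that one sufficiently regular function has, in each player's action, a derivative of the same sign as that player's marginal payoff. It concludes that the learning process approaches the rest points of its mean dynamics, and converges to a Nash equilibrium when these are isolated.

To apply the theorem, one has to recognize the games that have such a function. BBF's Proposition 2 covers local aggregate games with symmetric weights, of which their leading example is Cournot competition on a network. They note that exact potential games are characterized by the cross-derivative test of Monderer and Shapley (1996), and that they know of no counterpart for their class.

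One might expect a counterpart at least for linear Cournot competition. Payoffs are quadratic, actions are scalar strategic substitutes, and undominated actions are bounded. One might also expect a perturbation argument to settle the case of almost symmetric weights.

Our first result is positive. Symmetry can be dropped when interactions are weak, in the sense that a spectral radius is below one, and the potential can then be taken infinitely differentiable (Theorem 1).

Our main result is that both expectations fail (Theorem 2). Start from a fixed collection of separate duopolies and monopolies. Let firms have different costs, and perturb the weights by an arbitrarily small amount, keeping them nonnegative but allowing one-way links. Whether the resulting game has a potential is undecidable. Hence the spectral threshold is sharp: below one the answer is always yes, and under any bound above one it cannot be computed.

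### Related Literature

For symmetric weights, BBF adapt a construction of Dubey et al. (2006). The closest work on asymmetric weights is Bayer et al. (2021), who study directed network games with truncated linear best responses. They characterize the networks that have a quadratic best-response potential. When the matrix of absolute weights has spectral radius below one, they prove convergence of best-response dynamics and also exhibit a potential structure. The spectral condition in Theorem 1 is theirs. What we add is a smooth function satisfying the sign condition of BBF, for nonlinear best responses as well.

Ordinal potentials in the original sense of Monderer and Shapley must respect all unilateral payoff comparisons. Voorneveld and Norde (1997) characterize them in order-theoretic terms, and Ewerhart (2020) derives necessary conditions on cross-derivatives. We do not address that notion.

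Blondel et al. (2001) use a theorem of Hooper (1966) to show that stability of saturated linear systems is undecidable. Baeumer and Kresin (2026) prove a result of this kind for the flow $\dot x=-x+(Ax)^+$, which is the best-response dynamics of a signed network. We also start from Hooper's theorem. Those papers concern one deterministic dynamics, whereas a potential must increase along every order and every size of adjustment, including paths on which some players never move. We have to control all these paths, with strategic substitutes only and almost symmetric weights.

We borrow three further ideas. Building Lyapunov functions from approximate reachability goes back to Conley (1978); see Fathi and Siconolfi (2012) and Bernard and Suhr (2018) for cone fields. Our coding of tapes by real numbers is standard (Siegelmann and Sontag, 1995). Storing a value together with its complement, and resetting a gate before reading it, are classical devices of asynchronous circuit design.

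Section 2 sets up the model. Section 3 gives sufficient conditions for a smooth potential, and Section 4 contains the undecidability results. Proofs are collected in the appendix.

## 2 The model

### The Game

There are $N$ players, and action profiles lie in $X=[0,+\infty)^N$. We write $a^+=\max\{a,0\}$, $\|\cdot\|$ for the sup norm, and $\rho$ for the spectral radius.

**Hypothesis 1** *Each payoff $u_i$ is continuously differentiable, strictly concave in $x_i$, and has a maximizer $BR_i(x_{-i})$ for every $x_{-i}$.*

**Definition 1** *A* potential *is a differentiable function $P:X\to\mathbb R$ such that*

$$\operatorname{sgn}\frac{\partial P}{\partial x_i}(x)=\operatorname{sgn}\frac{\partial u_i}{\partial x_i}(x)\qquad\text{for all } i \text{ and } x. \tag{1}$$

*A game that has a potential is called an OPG.*

This is Definition 9 of BBF, who speak of ordinal potential games. The later version of their paper (Bervoets et al., 2018) says *locally ordinal*.

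### The Network

Let $W=(w_{ij})$ be a nonnegative matrix with zero diagonal, and let $b\in(0,\infty)^N$. In the *Cournot game* $\mathcal C(b,W)$, firm $i$ earns

$$u_i(x)=x_i\Big(b_i-\tfrac12x_i-\sum_j w_{ij}x_j\Big).$$

Up to a positive factor, Example 1 of BBF is the case where the intercepts $b_i$ are equal and $W$ is the adjacency matrix of a graph. Every $\mathcal C(b,W)$ is a strict local aggregate game in their sense. If $W$ is symmetric, $b\cdot x-\frac12x\cdot(I+W)x$ is a potential. Outputs above $b_i$ are strictly dominated.

### Moves and Cycles

A *target* for player $i$ is a function $T_i:X\to\mathbb R$, independent of $x_i$, such that $\partial u_i/\partial x_i$ has the sign of $T_i(x)-x_i$. Targets may be negative. In the Cournot game we take $T_i(x)=b_i-\sum_jw_{ij}x_j$.

**Definition 2** *Let $\eta\ge0$. An $\eta$-move of player $i$ at $x$ replaces $x_i$ by some $x_i'\ge0$ with*

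$$\min\{x_i,\,T_i(x)-\eta\}\le x_i'\le\max\{x_i,\,T_i(x)+\eta\}.$$

*An $\eta$-cycle is a finite sequence of $\eta$-moves that returns to its starting point.*

Thus a rise ends at or below $T_i+\eta$, and a fall ends at or above $T_i-\eta$. A $0$-move is a partial or full adjustment toward the best response. By the mean value theorem, a potential strictly increases along every nontrivial $0$-move.

## 3 General results

All the potentials we construct come from the following criterion.

**Proposition 1** *Suppose that the players have Lipschitz targets, and that the supremum of the diameters of $\eta$-cycles tends to $0$ with $\eta$. Then the game has a $C^\infty$ potential.*

The proof averages the indicator of a set that is closed under $\eta$-moves. The slack $\eta$ makes the average monotone in each action, and flat in a player's action wherever her marginal payoff vanishes.

**Theorem 1** *Assume Hypothesis 1. Suppose that there is a nonnegative matrix $\Gamma=(\gamma_{ij})$ with $\rho(\Gamma)<1$ such that*

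$$|BR_i(x_{-i})-BR_i(y_{-i})|\le\sum_{j\ne i}\gamma_{ij}|x_j-y_j|\qquad\text{for all } i,x,y.$$

*Then the game has a $C^\infty$ potential.*

No symmetry is required, not even in the signs of the interactions. These games therefore meet both the potential and the regularity requirement of BBF's Theorem 4. The inequality must be strict: three firms on a directed cycle, with unit weights and intercepts, have a best-response cycle (Bayer et al., 2021, Example 3.2).

## 4 Cournot networks

### 4.1 Definitions

A configuration of a one-tape Turing machine consists of a state, a head position and an arbitrary two-sided infinite tape. The machine is *immortal* if it runs forever from some configuration, and *mortal* otherwise. Hooper (1966) proved that no algorithm decides whether a given machine is immortal.

Let $N=4014$, and let $W^0$ be the adjacency matrix of a graph with 1316 disjoint edges and 1382 isolated vertices. We have not tried to minimize these numbers.

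**Definition 3** *For $\kappa>0$, let $\mathcal K_\kappa$ be the class of $N$-firm Cournot games $\mathcal C(b,W)$ with rational $b$ and $W$ such that $|w_{ij}-w^0_{ij}|\le\kappa$ for all $i,j$.*

### 4.2 Results on Cournot networks

**Theorem 2** *Fix $\kappa>0$. From any Turing machine one can compute a game $\mathcal C(b,W)\in\mathcal K_\kappa$ such that:*

*a) if the machine is mortal, the game has a $C^\infty$ potential on $X$;*

*b) if the machine is immortal, no differentiable function satisfies (1), even on the box $\prod_i[0,b_i]$.*

*Hence no algorithm decides whether a game in $\mathcal K_\kappa$ is an OPG.*

The gap between a) and b) means that the conclusion survives if we demand a smooth potential, or restrict firms to undominated outputs.

Here is the idea. The duopolies are placed on a ring and joined by weak links, so that a reversal of market shares can travel around it. The ring amplifies any shortfall in this reversal, which can therefore keep circulating only if it is transmitted exactly. Some of the remaining firms store real numbers, and the others cause a shortfall unless these numbers pass prescribed tests. The tests express that successive stored values follow a computation of the machine. If the machine is mortal, the reversal cannot circulate indefinitely. Every approximate cycle then leaves some firm of the ring fixed, and without that firm the network has spectral radius below one.

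**Corollary 1** *Consider Cournot games with $N=4014$, rational weights and $b_i=1$ for all $i$. Those with $\rho(W)<1$ are all OPGs. For every $\kappa>0$, it is undecidable which of those with $\rho(W)<1+\kappa$ are OPGs.*

The next statement excludes two natural forms that a characterization could take.

**Corollary 2** *Fix $\kappa>0$. The games in $\mathcal K_\kappa$ that are not OPGs cannot be enumerated by an algorithm. In particular:*

*(i) no formula in $(b,W)$ built from rational polynomial inequalities, Boolean operations and quantifiers over real numbers characterizes the OPGs in $\mathcal K_\kappa$;*

*(ii) some game in $\mathcal K_\kappa$ has no nontrivial $0$-cycle and yet is not an OPG.*

Part (i) covers any fixed polynomial test with rational coefficients on the derivatives of payoffs, imposed everywhere or at equilibria.

**Remark 1** *Our networks have weak one-way links, so they are close to symmetric in the differences $w_{ij}-w_{ji}$ but not in the ratios. Also, Theorem 2 concerns the hypothesis of BBF's convergence theorem. We do not claim that their process fails to converge in case b).*

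## 5 Conclusion

In this paper we have located a limit of the potential approach to learning on networks. Symmetric weights guarantee a smooth potential in Cournot games, and so does a spectral radius below one. The network $W^0$ is symmetric and has spectral radius one, and in each of its neighborhoods the existence of a potential is undecidable. We leave open whether this persists when $w_{ij}>0$ implies $w_{ji}>0$, and for games of pure strategic complements.

## Appendix

### A.1 Proof of results of Section 3

**Proof of Proposition 1.** Let $\ell$ be a Lipschitz constant for all targets. Call a function $Q$ *admissible* if it is $C^\infty$, it and each of its derivatives are bounded, and for all $y\in X$ and all $j$,

$$T_j(y)\ge y_j\Rightarrow\partial_jQ(y)\ge0,\qquad T_j(y)\le y_j\Rightarrow\partial_jQ(y)\le0.$$

Fix $x$ and $i$ with $T_i(x)>x_i$. We construct an admissible $Q$ with $\partial_iQ(x)>0$.

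Choose $\theta>0$ such that $T_i(y)-y_i>\theta$ whenever $y\in X$ and $\|y-x\|\le2\theta$. Choose $r>0$ so small that $\eta:=(\ell+2)r<\theta$ and all $2\eta$-cycles have diameter below $\theta$. Put

$$C=x+[0,r]^N,\qquad C^+=\{y\in C:\ y_i\ge x_i+r/2\}.$$

Let $A$ be the set of points reachable from $C^+$ by finitely many $\eta$-moves. The points reachable in $n$ moves form a compact set, so $A$ is Borel.

We claim that $A\cap C=C^+$. Take a path of $\eta$-moves from $C^+$ to $C$. In each coordinate $j$, replace every value in $[x_j,x_j+r]$ by $x_j$. This operation is nondecreasing, and changes actions by at most $r$ and targets by at most $\ell r$. It therefore turns the path into a $2\eta$-cycle through $x$. So the original path stays within $2\theta$ of $x$. Player $i$ cannot fall there, which proves the claim.

Let $\psi$ be a smooth probability density on $\mathbb R$ that is positive exactly on $(0,r)$, and set

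$$Q(y)=\int\mathbf 1_A(y+w)\prod_j\psi(w_j)\,dw .$$

Then $Q$ is smooth, and it and each of its derivatives are bounded. By the claim,

$$\partial_iQ(x)=-\int_{r/2}^r\psi'=\psi(r/2)>0.$$

Now let $y\in X$, $w\in[0,r]^N$ and $0<h\le r$. If $T_j(y)\ge y_j$, then $y_j+w_j+h\le T_j(y+w)+\eta$. The step from $y+w$ to $y+w+he_j$ is thus an $\eta$-move, and so $Q(y+he_j)\ge Q(y)$. If $T_j(y)\le y_j$, the reverse step is an $\eta$-move, and so $Q(y+he_j)\le Q(y)$. Hence $Q$ is admissible.

If instead $T_i(x)<x_i$, the same argument with the lower half of $C$ gives an admissible $Q$ with $\partial_iQ(x)<0$.

By Lindelöf's theorem, there are admissible $Q_1,Q_2,\dots$ such that, for each $i$, the open sets $\{\partial_iQ_n\ne0\}$ cover $\{x\in X:T_i(x)\ne x_i\}$. Then

$$P=\sum_n\frac{2^{-n}}{1+\|Q_n\|_{C^n}}\,Q_n$$

is $C^\infty$ and satisfies (1). ■

For a quantity $f$ along a cycle, write $\operatorname{osc}f=\max f-\min f$. We say that a player *moves* if her action is not constant along the cycle. She then reaches her maximum by a rise and her minimum by a fall, so

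$$\max x_i\le\max T_i+\eta,\qquad\min x_i\ge\min T_i-\eta. \tag{2}$$

**Lemma 1** *Suppose that $|T_i(x)-T_i(y)|\le\sum_j\gamma_{ij}|x_j-y_j|$, with $\gamma_{ij}\ge 0$. Let $J$ be a set of players whose principal submatrix satisfies $\rho(\Gamma_J)<1$. Then the $\eta$-cycles in which only players of $J$ move have diameter at most a constant times $\eta$.*

**Proof.** By (2), the vector $a=(\operatorname{osc}x_i)_{i\in J}$ satisfies $a\le\Gamma_Ja+2\eta\mathbf 1$. Since $(I-\Gamma_J)^{-1}=\sum_n\Gamma_J^n$ is nonnegative, $a\le2\eta(I-\Gamma_J)^{-1}\mathbf 1$. ■

**Proof of Theorem 1.** Let $E_i$ be the closed set of $x_{-i}$ with $\partial_iu_i(0,x_{-i})\ge0$. For $\nu>0$, put

$$T_i(x)=BR_i(x_{-i})-\nu\min\{1,\operatorname{dist}(x_{-i},E_i)\},$$

where the distance to the empty set is $+\infty$. On $E_i$, the marginal payoff is strictly decreasing in $x_i$ and vanishes at $BR_i=T_i$. Off $E_i$, it is negative for all $x_i$, and $T_i<0$. So $T_i$ is a target. These targets have Lipschitz matrix $(\gamma_{ij}+\nu)$, whose spectral radius is below one for small $\nu$. Lemma 1 and Proposition 1 complete the proof. ■

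### A.2 Proof of results of Section 4

#### From machines to systems of constraints

A *system of size $(D,m)$* is a list of $m$ constraints on a pair $(\xi,\xi')\in[0,1]^D\times[0,1]^D$. Each constraint is either a rational affine inequality $\ell(\xi,\xi')\le0$ or a requirement $\xi_j\in\{0,1\}$. A *run* is a sequence whose consecutive pairs satisfy all the constraints. By compactness, a system with arbitrarily long runs has an infinite run.

**Lemma 2** *From a Turing machine one can compute a system of size $(17,185)$ that has an infinite run if and only if the machine is immortal.*

**Proof.** Let the alphabet be $\{0,\dots,S-1\}$. Absorb the scanned symbol into the state, and number the resulting states $1,2,\dots$. A configuration is then a state $f$ and two infinite stacks. An instruction $(f,f',a,a',\mathsf R)$ applies in state $f$ when the top of the right stack is $a$. It pops $a$, pushes $a'$ on the left stack, and enters state $f'$. Instructions of type $\mathsf L$ exchange the roles of the stacks.

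Code a word by $\langle a_1a_2\dots\rangle=\sum_n2a_n(2S)^{-n}\in[0,1]$. For $y,y'\in[0,1]$ and a letter $a$, write $y\xrightarrow{a}y'$ if $2Sy=2a+y'$. The intervals $[2a,2a+1]$ are disjoint, so $y$ determines at most one such pair $(a,y')$. Decode any $y\in[0,1]$ by following arrows as long as possible and then padding with zeros. If $y\xrightarrow{a}y'$, the word of $y$ is $a$ followed by the word of $y'$.

Write the program as a word $\omega$ on the letters $0,\dots,5$, with $\mathsf L=4$ and $\mathsf R=5$. It is the concatenation of one block $0^f1^{f'}2^a3^{a'}\mathsf D$ for each instruction $(f,f',a,a',\mathsf D)$. Code $\omega$ in the same way, with $6$ in place of $S$. Let $H$ exceed both its length and the number of states.

Take nine real variables, $l,r,\tau\in[0,1]$ and $f,n_0,n_1,n_2,n_3,t\in[0,H]$. Allow the following eight transitions, where primes denote new values and unmentioned variables are unchanged.

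- *Count* $i\in\{0,1,2,3\}$: $\tau\xrightarrow{i}\tau'$, $n_i'=n_i+1$ and $t'=t+1$.
- *Skip* $\mathsf D\in\{\mathsf L,\mathsf R\}$: $\tau\xrightarrow{\mathsf D}\tau'$, all $n_i'=0$ and $t'=t+1$.
- *Execute* $\mathsf R$: $2\mathsf R\le12\tau\le2\mathsf R+1$, $f=n_0$, $f'=n_1$, $2Sr=2n_2+r'$, $2Sl'=2n_3+l$, $\tau'=\langle\omega\rangle$, all $n_i'=0$ and $t'=0$.
- *Execute* $\mathsf L$: the same, with $\mathsf L$ for $\mathsf R$ and with $l$ and $r$ exchanged.

An infinite computation gives an infinite sequence of transitions: at each step, read $\omega$ up to the applicable instruction and execute it.

Conversely, an infinite sequence of transitions contains infinitely many executions, because $t\le H$. The first one resets $\tau$ and the $n_i$. At every later one, $(n_0,n_1,n_2,n_3,\mathsf D)$ is therefore an instruction of the machine, and it is applied correctly to the configuration decoded from $(f,l,r)$. So the machine is immortal.

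Rescale the variables to $[0,1]$. Each transition consists of at most 22 affine inequalities, and we repeat some to have exactly 22. Add eight variables $e_1,\dots,e_8$, with the nine constraints $e_i\in\{0,1\}$ and $\sum e_i\ge1$. Replace each inequality $\ell\le0$ of the $i$-th transition by $\ell\le(1-e_i)\max|\ell|$, the maximum being taken over the cube. This gives $17$ variables and $8\cdot22+9=185$ constraints. ■

#### From systems to Cournot games

Fix a system of size $(D,m)$ and a rational $\lambda\in(0,1/20]$. We describe a game by its targets, using the same symbol for a firm and its output.

*Registers.* For each $h\in\{0,1\}$ there is a *bank* of $2D$ firms $z^h_j,\bar z^h_j$. The intended content of a bank is $z^h=\xi$ and $\bar z^h=\mathbf 1-\xi$.

*Tests.* A test is a pair $(\alpha,\beta)$ of affine functions of the registers. It *holds* if $\alpha\le\beta^+$. For each $h$, list the following tests in this order.

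- (A) For each $j$, the test $(1,\ 2-z^h_j-\bar z^h_j)$. It says that $z^h_j+\bar z^h_j\le1$.
- (B) One test for each constraint, applied to $(\xi,\xi')=(z^{1-h},z^h)$. For $\ell\le0$ use $(1+\ell,\,1)$, and for $\xi_j\in\{0,1\}$ use $(\xi_j,\,2\xi_j-1)$. Then, wherever a variable $z$ has a positive coefficient, replace it by $1-\bar z$.
- (C) For each $j$, the test $(2-z^{1-h}_j-\bar z^{1-h}_j,\ 1)$. It says that $z^{1-h}_j+\bar z^{1-h}_j\ge1$.

All register coefficients in $\alpha$ and $\beta$ are now nonpositive, and each $\beta$ has a positive constant term. Choose an integer $K$ such that $\alpha+K\ge1$ and $\beta\le K$ for all tests whenever the registers lie in $[0,1]$.

*The ring.* There are $L=2+6(2D+m)$ positions $k\in\mathbb Z/L$, each with two *ring firms* $c_k,d_k$. The positions form two half-laps. Half-lap $h$ starts with a *writing position* $a_h$, where $a_0=0$. It continues with three consecutive positions for each test in the list for $h$. Each test also has three *test firms* $v,p,q$ of its own.

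The targets are as follows. The last three rows refer to a test $(\alpha,\beta)$ that occupies positions $k,k+1,k+2$.

| Firm | Target |
|---|---|
| $c_k$ | $1-(1-\lambda)d_k-2\lambda d_{k-1}-\epsilon\pi_k$ |
| $d_k$ | $1-c_k+\epsilon\pi'_k$ |
| $z^h_j,\ \bar z^h_j$ | $1-3\sum_{k\ne a_h}c_k$ |
| $v$ | $\beta-Kc_{k-1}$ |
| $p$ | $\alpha-v+K(1-c_{k+1})$ |
| $q$ | $1-p$ |

For this test we set

$$\pi_k=v,\qquad\pi'_k=1-q,\qquad\pi_{k+1}=q,\qquad\pi_{k+2}=p.$$

All terms $\pi_k,\pi'_k$ not assigned in this way are zero. Every target has a positive intercept and nonpositive coefficients, so this is a Cournot game.

Let $B\ge1$ be the largest intercept of a test firm. We require the rational number $\epsilon>0$ to satisfy:

- (E1) $\epsilon(B+1)\le1/5$;
- (E2) deleting any one ring firm leaves a weight matrix of spectral radius below one.

Both hold for small $\epsilon$. Indeed, if $\epsilon=0$ and a ring firm is deleted, the only directed cycles left are the pairs $c_k,d_k$, so the spectral radius is $\sqrt{1-\lambda}$. Both can also be checked, since a nonnegative matrix $M$ has $\rho(M)<1$ exactly when $I-M$ has a nonnegative inverse.

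**Lemma 3** *If the system has an infinite run, no differentiable function satisfies (1) on $\prod_i[0,b_i]$.*

**Proof.** Suppose that $P$ does. It is nondecreasing along $0$-moves and, being continuous, also when we pass to the limit of a convergent sequence of $0$-moves. We describe an endless succession of such steps inside the box.

Say that the ring *is at* $k$ if $(c_k,d_k)=(1,0)$ and all other pairs equal $(0,1)$. Suppose that the ring is at $k-1$, that $\pi_k=\pi'_k=0$, and that every $q$ is at most 1. The ring can then advance to $k$ in two stages.

First let $c_k$ and $d_k$ move alternately to their targets, $1-(1-\lambda)d_k$ and $1-c_k$. The pair converges to $(1,0)$.

Next consider pair $k-1$. Since $d_{k-2}=1$, the target of $c_{k-1}$ is at most $c_{k-1}-\lambda$ whenever $d_{k-1}=1-c_{k-1}$. The target of $d_{k-1}$ is at least $1-c_{k-1}$. So we may repeatedly lower $c_{k-1}$ to $(c_{k-1}-\lambda)^+$ and raise $d_{k-1}$ to $1-c_{k-1}$, until this pair reaches $(0,1)$.

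Now take a test that holds, at positions $k,k+1,k+2$, with $p=0$ and $q=1$. The ring passes it as follows.

1. At $k-1$, lower $v$ to $0$. Then $\pi_k=\pi_k'=0$, and the ring advances.
2. At $k$, raise $p$ to $1$ and lower $q$ to $0$. Then $\pi_{k+1}=0$, and the ring advances.
3. At $k+1$, move $v$ to $\beta^+$, lower $p$ to $0$, and raise $q$ to $1$. Then $\pi_{k+2}=0$, and the ring advances.

These are $0$-moves by the choice of $K$ and because $\alpha\le\beta^+$. Bank $h$ can be lowered to zero at position $a_h-1$, and raised to any values in $[0,1]$ at position $a_h$.

Let $(\xi^g)_{g\ge0}$ be an infinite run. Start at position $a_1$, with $\xi^0$ stored in bank 0, bank 1 at zero, and $(v,p,q)=(0,0,1)$ for all tests. At successive writing positions, store $\xi^1,\xi^2,\dots$. Every test holds when it is reached, so the ring makes infinitely many laps.

Fix one test. Each lap contains a move of its firm $q$ from $1$ to $0$ while $p=1$. The gain in $P$ from such a move is continuous and positive on a compact set of starting points, so it is bounded away from zero. Hence $P$ is unbounded on the box, a contradiction. ■

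**Lemma 4** *If the system has no infinite run, the game has a $C^\infty$ potential on $X$.*

**Proof.** By (E2), Lemma 1 and Proposition 1, it suffices to show that, for small $\eta$, every $\eta$-cycle leaves some ring firm fixed. Suppose instead that, for arbitrarily small $\eta$, there are $\eta$-cycles in which all ring firms move. We fix $n$ and produce a run $\xi^0,\dots,\xi^n$. Since $n$ is arbitrary, this is a contradiction.

Constants in $O(\eta)$ depend on the game and on $n$, but not on the cycle.

*Step 1: bounds along the cycle.* Put $m_k=\min d_k$. By (2),

$$\max c_k\le1-(1-\lambda)m_k-2\lambda m_{k-1}-\epsilon\min\pi_k+\eta,$$

$$m_k\ge1-\max c_k+\epsilon\min\pi'_k-\eta.$$

Combining these inequalities and summing over $k$ gives

$$\lambda\sum_km_k+\epsilon\sum_{\text{tests}}\big(\min v+\min p+1-\operatorname{osc}q\big)\le2L\eta.$$

A firm that moves never exceeds its intercept plus $\eta$. In particular $\operatorname{osc}q\le1+\eta$, whether or not $q$ moves. It follows that every $m_k$, $\min v$, $\min p$ and $1-\operatorname{osc}q$ is $O(\eta)$. So, for small $\eta$, every $q$ moves, and any $v$ or $p$ that does not move is $O(\eta)$. Throughout the cycle we therefore have

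$$c_k\le1+\eta,\qquad d_k\le2,\qquad0\le\pi_k\le B+1,\qquad\pi'_k\ge-\eta. \tag{3}$$

*Step 2: tracing the ring backward.* Extend the cycle periodically to all integer times, and let $M=(n+2)L/2$. Indices of firms are read modulo $L$. Choose a time $s_M$ at which $d_{M-1}$ is minimal. For $k=M-1,\dots,0$, define:

- $t_k$, the last time up to $s_{k+1}$ at which $d_k$ has just fallen;
- $s_k$, the last time up to $t_k$ at which $c_k$ has just risen.

These times exist because all ring firms move.

Suppose that $d_k(s_{k+1})=O(\eta)$, as is true for $k=M-1$. On $[t_k,s_{k+1}]$ the output $d_k$ is nondecreasing, hence $O(\eta)$. Its fall at $t_k$ requires $1-c_k+\epsilon\pi'_k\le d_k+\eta$. By (3), both $1-c_k(t_k)$ and $\pi'_k(t_k)$ are then $O(\eta)$.

On $[s_k,t_k]$ the output $c_k$ is nonincreasing, hence at least $1-O(\eta)$. Its rise at $s_k$ requires $2\lambda d_{k-1}+\epsilon\pi_k\le1-c_k+\eta$. Thus $d_{k-1}(s_k)$ and $\pi_k(s_k)$ are $O(\eta)$, and the induction continues. For $0\le k<M$ we obtain

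$$\pi_k(s_k)=O(\eta),\qquad\pi'_k(t_k)=O(\eta). \tag{4}$$

On $[t_k,s_{k+1}]$, (3) and (E1) show that the target of $c_k$ is at least $1-4\lambda-\frac15-O(\eta)\ge\frac35-O(\eta)$. So $c_k\ge1/2$ on the whole of $[s_k,s_{k+1}]$. If $k\not\equiv a_h$, the targets of bank $h$ are at most $-1/2$ on this interval. Therefore

$$\text{bank } h \text{ is nonincreasing on } [s_k,s_{k+1}] \text{ whenever } k\not\equiv a_h \pmod L. \tag{5}$$

*Step 3: every test is nearly passed.* Take a test at positions $k,k+1,k+2<M$, and let $I=[s_k,s_{k+2}]$. We claim that

$$\min_I\alpha\le\max_I\beta^++O(\eta). \tag{6}$$

By (4), $q$ goes from $1-O(\eta)$ at time $t_k$ to $O(\eta)$ at time $s_{k+1}$. Its last fall in between ends at $O(\eta)$, so $p\ge1-O(\eta)$ at that moment.

Since $p(s_{k+2})=O(\eta)$, firm $p$ later falls to $O(\eta)$, at some time $t\in I$. As $c_{k+1}\le1+\eta$, this fall requires $\alpha(t)\le v(t)+O(\eta)$.

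Finally, $v(s_k)=O(\eta)$, and each rise of $v$ ends at or below $\beta+\eta$. So $v\le\max_I\beta^++O(\eta)$ on $I$, which proves (6).

*Step 4: the registers form a run.* Number the traced half-laps $0,\dots,n+1$. Let $g\le n$ and $h=g\bmod2$, and fix $j$.

By (6), $z^h_j+\bar z^h_j\le1+O(\eta)$ at some time during the tests (A) of half-lap $g$. Likewise, $z^h_j+\bar z^h_j\ge1-O(\eta)$ at some time during the tests (C) of half-lap $g+1$. By (5), both outputs are nonincreasing between these two times. Hence each of them varies by only $O(\eta)$ on this interval, and their sum is $1+O(\eta)$.

For every $j$, this interval contains the tests (B) of half-laps $g$ and $g+1$. Let $\xi^g_\eta$ be the value of $z^h$ when the tests (B) of half-lap $g$ begin. These vectors are bounded, so along a subsequence $\eta\to0$ they converge to points $\xi^g\in[0,1]^D$. The corresponding values of $\bar z^h$ converge to $\mathbf 1-\xi^g$.

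For $g<n$, both banks are constant up to $O(\eta)$ during the tests (B) of half-lap $g+1$. Passing to the limit in (6) shows that $(\xi^g,\xi^{g+1})$ satisfies every constraint. So $\xi^0,\dots,\xi^n$ is a run. ■

**Proof of Theorem 2.** We may take $\kappa$ rational. Apply the construction to the system of Lemma 2, with $\lambda=\min\{\kappa/2,1/20\}$. There are $2(34+185)=438$ tests and $L=1316$ positions. This gives 2632 ring firms, 68 registers and 1314 test firms, for a total of 4014. Identify the pairs $\{c_k,d_k\}$ with the edges of $W^0$.

It remains to make the other weights small. Give level $0$ to ring firms, level $1$ to registers, and levels $2,3,4$ to firms $v,p,q$ respectively. For a rational $\mu\in(0,1)$, change units by multiplying the output of a firm of level $n_i$ by $\mu^{n_i}$. This gives the Cournot game with intercepts $\mu^{n_i}b_i$ and weights $\mu^{n_i-n_j}w_{ij}$. The signs of marginal payoffs are preserved, and so are the conclusions of Lemmas 3 and 4.

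A firm outside the ring depends only on firms of lower level, through weights that do not involve $\epsilon$. Choose $\mu$ so that all these weights become at most $\kappa$. Then choose $\epsilon\le\kappa\mu^4$ satisfying (E1) and (E2). The weights of test firms in the targets of ring firms are now at most $\kappa$. Within the ring, the weights are $1$ and $1-\lambda$ inside each pair, and $2\lambda\le\kappa$ between pairs.

The game thus belongs to $\mathcal K_\kappa$, and every choice is computable. Lemmas 2, 3 and 4 give a) and b), and Hooper's theorem gives undecidability. ■

**Proof of Corollary 1.** The first claim is Theorem 1 with $\Gamma=W$. For the second, every game in $\mathcal K_{\kappa/N}$ has row sums below $1+\kappa$, and hence $\rho(W)<1+\kappa$. Dividing each $x_i$ by $b_i$ makes all intercepts equal to one, replaces $W$ by a similar nonnegative rational matrix, and preserves the existence of a potential. Theorem 2 now applies. ■

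**Proof of Corollary 2.** By compactness, a machine is mortal exactly when, for some $n$, it has no computation of $n$ steps. For each $n$ this is a finite check, so mortal machines can be enumerated. By Hooper's theorem, immortal machines cannot. By Theorem 2, neither can the games in $\mathcal K_\kappa$ that are not OPGs.

A formula as in (i) can be evaluated at rational data, by Tarski's decision procedure for the real field. It would therefore yield such an enumeration. For (ii), the existence of a nontrivial $0$-cycle of a given length is a finite disjunction of linear feasibility problems. So the games that have such a cycle can be enumerated. None of them is an OPG, and hence they form a proper subset of the games that are not OPGs. ■
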